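\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Binary codes meet the Reiger bound for a fixed number of bursts of at least polylogarithmic length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code of length $n$ that corrects $t$ bursts of length $b$, in arbitrary positions, needs $2tb$ redundant symbols. This paper studies the smallest alphabet over which that redundancy is achieved exactly. Interleaved Reed--Solomon codes use an alphabet of size about $n/b$, and a binary alphabet is impossible unless $b$ is at least about $\log_2(n/b)$. We show that, for fixed $t$, this logarithmic threshold is correct up to a power. There is a constant $C=C(t)$ such that binary linear codes with redundancy exactly $2tb$ exist whenever $n>2tb$ and $b\ge(\log_2\lceil n/b\rceil)^C$. When $b$ divides $n$, the bursts may also wrap around. Thus binary codes meet the Reiger bound at lengths exponential in a power of $b$. We derive a corresponding result for box-shaped bursts in arrays, and show that for linear codes the exponent $C$ must depend on $t$.
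\end{abstract}

\section{Introduction}

On storage media and on fading channels, errors tend to occupy a few intervals of consecutive symbols, called bursts. An $(n,k)$ code that corrects every $t$ bursts of length $b$ satisfies
\begin{equation}\label{eq:reiger}
n-k\ge 2tb .
\end{equation}
For $t=1$ this is the bound of Reiger \cite{Reiger}, and we use his name for all $t$. Reed--Solomon codes meet the bound (see, e.g., \cite{RV}). Interleaving $b$ extended Reed--Solomon codes meets it over any field of size at least $\lceil n/b\rceil-1$. For fixed $t$, this alphabet is unbounded as the rate tends to one.

Gonen, Langberg and Sprintson \cite{GLS}, building on \cite{GHLS}, ask how small the alphabet can be when only a prescribed collection of error sets has to be corrected. Bursts are the first of their motivating examples. They give upper bounds through hypergraph coloring. They also observe that the first of these bounds is not tight for one wrap-around burst with $n=6$ and $b=2$, where a binary code meets \eqref{eq:reiger}. For bursts in general, their explicit coloring bound is at least $k-1$.

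Binary burst-correcting codes have a long history \cite{LC}. Fire codes \cite{Fire} use at least $3b-1$ check bits for one burst. The cyclic codes of \cite{AMOT} are optimal in a different regime, in which $b$ is fixed and $n$ is so large that \eqref{eq:reiger} cannot be met. Binary codes that do meet \eqref{eq:reiger} have been found by search \cite{Kasami,GFSB}. Examples are a $(27,17)$ code with $b=5$ and a $(34,22)$ code with $b=6$. Interleaving such a code leaves the ratio $n/b$ unchanged, and we know of no published family over a fixed alphabet that meets the bound with $t$ fixed and $n/b$ unbounded. Two related problems are well understood. One burst of \emph{erasures} can be corrected with optimal redundancy over every field \cite{HT}. If the bursts are aligned with a fixed partition into blocks of $b$ bits, then a Reed--Solomon code over $\F_{2^b}$ is optimal for up to $2^b$ blocks. The difficulty lies in bursts whose ends fall inside the symbols of the larger field.

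In this work we show that, for fixed $t$, the minimum alphabet size is two as soon as $b$ exceeds a fixed power of $\log(n/b)$. This includes wrap-around bursts when $b$ divides $n$. A counting argument requires $b$ to be at least about $\log_2(n/b)$, even for aligned bursts and non-linear codes. Hence giving up alignment raises the threshold for binary codes only polynomially. Our exponent is large, and we do not propose the codes for practical use.

The construction starts from an idealization. If the parity checks could adapt to the approximate positions of the bursts, an interleaving of very simple binary codes would be optimal. We describe the adaptation by switches, which we call gates. A fixed Reed--Solomon code can play the role of a gate, because the word that is supported on the bursts and has a given syndrome depends on where the bursts are. We therefore let the parts of one code serve as gates for each other. Three steps make this circular plan work. We place a Reed--Solomon code inside an adaptive code, so that it does no harm when a burst ends inside its symbols. We let one gate control many copies of the adaptive code, so that fewer gates are used than can be supplied. Finally, we connect the parts along a graph with no short cycles.

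Several tools are classical. These are the passage from formulas to series-parallel networks \cite{Valiant}, redundant relay circuits \cite{MS}, Whitehead's factorization of $\diag(g,g^{-1})$ \cite{Milnor}, and the greedy construction of graphs of large girth (cf.\ \cite{ES}). Coupling copies of a code by adding functions of one copy to the checks of another is familiar from piggybacking \cite{RSR}.

The paper is organized as follows. Section~\ref{sec:model} presents the model. Section~\ref{sec:bounds} gives the bounds on the alphabet size and reduces the upper bound to a theorem on erasures. Section~\ref{sec:gates} introduces codes with gates. Sections~\ref{sec:unit}, \ref{sec:share} and~\ref{sec:close} carry out the three steps above.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Error correction with predefined error sets}

Alphabets have at least two symbols. The vertices of a hypergraph $G$ are the $n$ coordinates of the code, and its edges are the sets of coordinates that may be corrupted.

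\begin{definition}[The $p_k$ parameter \cite{GLS}]
The parameter $p_k(G)$ is the least size of an alphabet $F$ that admits an encoder $F^k\to F^n$ and a decoder $F^n\to F^k$ with the following property: every message is recovered after arbitrary changes to its codeword on any one edge of $G$. The parameter $p_{k,lin}(G)$ is defined in the same way, with $F$ a field and the encoder linear.
\end{definition}

\begin{proposition}[From errors to erasures {\cite[Prop.~5]{GLS}}]\label{prop:era}
An encoder admits such a decoder if and only if no two distinct messages have codewords that agree outside the union of two edges of $G$.
\end{proposition}

\subsection{Bursts}

We number the coordinates $0,\dots,n-1$. A \emph{burst} is a set of $b$ consecutive coordinates. A \emph{cyclic burst} is a set of $b$ coordinates that are consecutive modulo $n$.

\begin{definition}[Burst hypergraphs]
The edges of $G_{n,b,t}$ are the unions of $t$ bursts. The edges of $G^\circ_{n,b,t}$ are the unions of $t$ cyclic bursts. In both cases the bursts may overlap.
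\end{definition}

The example of \cite{GLS} mentioned above is $G^\circ_{6,2,1}$. For erasures we use the following notion.

\begin{definition}[$(N,b,s)$-codes]
An \emph{$(N,b,s)$-code} is a binary linear code of length $Nb$ and dimension at least $(N-s)b$ in which no nonzero codeword is supported on a union of $s$ pairwise disjoint cyclic bursts.
\end{definition}

\begin{lemma}[Overlaps and interleaving]\label{lem:basic}
Let $N>s$.
\begin{enumerate}
\item No nonzero word of an $(N,b,s)$-code is supported on a union of $s$ cyclic bursts, disjoint or not.
\item An $(N,b_1,s)$-code and an $(N,b_2,s)$-code yield an $(N,b_1+b_2,s)$-code.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, some coordinate is not covered, so after a rotation no burst wraps around. Let the bursts start at $l_1\le\dots\le l_s$. Put $l'_1=l_1$ and $l'_a=\max(l_a,l'_{a-1}+b)$, and then $l''_a=\min(l'_a,(N-s+a-1)b)$. The bursts starting at the $l''_a$ are disjoint and cover the original ones.

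For the second item, fill each of $N$ blocks with the next $b_1$ coordinates of the first code followed by the next $b_2$ coordinates of the second. A cyclic burst of length $b_1+b_2$ meets code $i$ in a cyclic burst of length $b_i$.
\end{proof}

\section{Bounds on the Alphabet Size}\label{sec:bounds}

We begin with two necessary conditions. The first is the usual sphere-packing argument.

\begin{proposition}[Short bursts need large alphabets]\label{prop:lower}
If $k=n-2tb\ge1$, then $p_k(G_{n,b,t})^b\ge\lfloor n/b\rfloor-2t+1$.
\end{proposition}

\begin{proof}
Take a code over an alphabet of size $q$, fix $\lfloor n/b\rfloor$ disjoint bursts, and delete the coordinates of $2t-2$ of them. By Proposition~\ref{prop:era}, the resulting code corrects errors on any one of the others. Hence
\[
q^k\bigl(1+(\lfloor n/b\rfloor-2t+2)(q^b-1)\bigr)\le q^{k+2b},
\]
which gives the claim.
\end{proof}

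\begin{proposition}[Many bursts must be long]\label{prop:many}
If $k=n-2tb>b$ and $p_{k,lin}(G_{n,b,t})=2$, then $b\ge2t$.
\end{proposition}

\begin{proof}
Put $s=2t$ and shorten the code to its first $(s+1)b+1$ coordinates. The result has dimension $b+1$. Let $g_0,\dots,g_{(s+1)b}$ be the columns of a generator matrix. For $0\le i\le j\le s$, the complement of $\{ib\}\cup\{jb+1,\dots,(j+1)b\}$ is a union of $s$ bursts, so the columns in this set form a basis. Let $f_j$ be the nonzero linear form that vanishes on $g_{jb+1},\dots,g_{(j+1)b}$. Then $f_j(g_{ib})=1$ for $i\le j$. It follows that $f_j(g_0+g_{(i+1)b})$ is $0$ for $i<j$ and $1$ for $i=j$. Thus $f_0,\dots,f_s$ are independent, and $s+1\le b+1$.
\end{proof}

Our main result is the following. It is proved in Sections~\ref{sec:gates}--\ref{sec:close}.

\begin{theorem}[Optimal binary codes for bursts of erasures]\label{thm:era}
For every $s\ge2$ there is a constant $C=C(s)$ such that an $(N,b,s)$-code exists for all integers $N>s$ and $b\ge(\log_2N)^C$.
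\end{theorem}

\begin{theorem}[Binary codes meet the Reiger bound]\label{thm:err}
For every $t\ge1$ there is a constant $C=C(t)$ with the following property. If $k=n-2tb\ge1$ and $b\ge(\log_2\lceil n/b\rceil)^C$, then
\[
p_k(G_{n,b,t})=p_{k,lin}(G_{n,b,t})=2 .
\]
If in addition $b$ divides $n$, then the same holds for $G^\circ_{n,b,t}$.
\end{theorem}

\begin{proof}
Take an $(\lceil n/b\rceil,b,2t)$-code and shorten it to its first $n$ coordinates. Its dimension is at least $k$. Now apply Lemma~\ref{lem:basic} and Proposition~\ref{prop:era}. If $b$ divides $n$, no shortening takes place, and so cyclic bursts are corrected too.
\end{proof}

Fix $t$, let $b$ be large, and consider the largest $N$ for which a binary code of length $Nb$ meets \eqref{eq:reiger}. By Theorem~\ref{thm:err} and Proposition~\ref{prop:lower},
\[
\bigl\lfloor 2^{b^{1/C}}\bigr\rfloor\le N\le 2^b+2t-1 .
\]
These bounds hold with or without linearity, and with or without wrap-around. Proposition~\ref{prop:many}, applied with $n=(2t+2)b$, shows that no single exponent works for all $t$ in the linear case.

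The theorem also applies to arrays, in which a burst is a box (see, e.g., \cite{EY}).

\begin{corollary}[Bursts in arrays]
Let $C$ be the constant of Theorem~\ref{thm:era} for $s=2t$. Consider a rectangular array with $n$ entries, and boxes of a fixed shape $b_1\times\dots\times b_r$ and volume $\beta$. If $n>2t\beta$ and $\max_i b_i\ge(\log_2n)^C$, then some binary linear code with redundancy at most $2t\beta$ corrects arbitrary errors on any $t$ such boxes contained in the array.
\end{corollary}

\begin{proof}
Say $b_1$ is the longest side. Classify the lines parallel to the first axis by their other coordinates modulo $b_2,\dots,b_r$, and concatenate the lines in each class. A box meets each of the $\beta/b_1$ classes in one burst of length $b_1$. Use a shortened $(n,b_1,2t)$-code on each class.
\end{proof}

By Proposition~\ref{prop:era}, this redundancy is optimal whenever the array contains $2t$ disjoint boxes.

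\section{Codes with Gates}\label{sec:gates}

From now on $s\ge2$ and $N>s$. A quantity is \emph{bounded} if it has an upper bound that depends only on $s$. It is \emph{small} if it is at most $(\log_2N)^{O(1)}$, with an exponent that depends only on $s$. Since $N\ge3$, bounded quantities are small. The size of a Boolean formula is its number of leaves.

\subsection{Tracks, networks and systems}

A \emph{configuration} is a set $x=\{x_1,\dots,x_s\}$ of points on the circle $\mathbb R/N\Z$ whose pairwise distances are at least $1$. For $\theta\in[0,1)$ put
\[
J_x(\theta)=\Bigl\{j\in\Z_N: j+\theta\in\bigcup_a[x_a,x_a+1)\Bigr\}
=\bigl\{\lceil x_a-\theta\rceil:1\le a\le s\bigr\}.
\]
This set has $s$ elements. If $\theta<\theta'$ and $J_x(\theta)\ne J_x(\theta')$, then some $x_a$ has its fractional part in $(\theta,\theta']$.

Let $\cP=\Z_N\cup\{\star\}$. A \emph{track} is a vector of binary variables indexed by $\cP$, together with an \emph{offset} $\theta\in[0,1)$. Its entry at $\star$ is auxiliary and will not be transmitted. The track is \emph{confined to $x$} if it is supported on $J_x(\theta)\cup\{\star\}$. For a matrix $H$ with $s+1$ rows and with columns indexed by $\cP$, we write $H_J$ for its square submatrix on $J\cup\{\star\}$. Vectors of the form $H_J^{-1}\sigma$ are extended to $\cP$ by zeros.

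\begin{definition}[Gates and networks]
A \emph{gate} $g$ consists of two binary variables, its input $u_g$ and its output $y_g$. Given a \emph{gain} $\lambda_g\in\F_2$, its \emph{gate equation} is $y_g=\lambda_gu_g$.

A \emph{network} has an input vector and an ordered list of gates. Each $u_g$ is a fixed linear form in the input vector and the outputs of earlier gates. The output of the network is a fixed linear function of the input vector and of all the $y_g$. For each choice of gains, the network thus \emph{computes} a matrix over $\F_2$. Its size is its number of gates.
\end{definition}

Parallel and series composition give sums and products of matrices. Reversing all the wires gives the transpose, with the same gates. One gate computes $\lambda X$ for any fixed matrix $X$ of rank at most one. Finally, a Boolean formula gives a network with scalar input and output and one gate for each leaf, which computes the value of the formula at the gains. Indeed, AND is a product and NOT is addition of $1$.

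\begin{definition}[Systems]
A \emph{system} consists of tracks with distinct offsets, gates, and the following homogeneous linear equations over $\F_2$. Each gate contributes an equation that defines its input, and its gate equation. In addition there are $s+1$ equations per track, called \emph{checks}. To \emph{wire} a gate is to replace its gate equation by a fixed homogeneous linear equation. A gate that is not wired is \emph{open}.

Given gains for the open gates, the system is \emph{rigid at $x$} if its only solution with all tracks confined to $x$ is zero.
\end{definition}

\begin{proposition}[From systems to codes]\label{prop:code}
If a system with $b$ tracks and no open gates is rigid at every configuration, then there is an $(N,b,s)$-code.
\end{proposition}

\begin{proof}
Let the offsets be $\theta_0<\dots<\theta_{b-1}$. Make entry $j\in\Z_N$ of track $i$ the coordinate $jb+i$, and place it at the point $j+\theta_i$. A cyclic burst consists of the coordinates in the half-open unit arc that begins at its first coordinate. So $s$ disjoint cyclic bursts define a configuration.

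Project the solution space onto the $Nb$ coordinates. The number of variables exceeds the number of equations by $(N+1)b-(s+1)b$. By rigidity, the projection is injective and its image has no nonzero word supported on $s$ disjoint cyclic bursts.
\end{proof}

\subsection{Parity checks for approximately known bursts}

Put $D=24s$ and fix an interval $I=[\theta_0,\theta_0+1/D)\subseteq[0,1)$. We design checks for tracks with offsets in $I$. None of the size bounds will depend on $I$.

A \emph{center} is a configuration $z$ whose points are multiples of $1/D$. We list its points as $0\le z_1<\dots<z_s<N$. For $0<R\le3/D$, we say that $z$ is \emph{$R$-close} to $x$ if every arc $(z_a-R,z_a+R]$ contains a point of $x$. This matches the points of $z$ with those of $x$. Rounding down shows that every $x$ has a $(1/D)$-close center.

For a center $z$ let
\[
A_a(z)=\{\lceil y-\theta\rceil:|y-z_a|\le3/D,\ \theta\in I\}\subseteq\Z_N .
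\]
Either this set is a singleton, or it equals $\{j,j+1\}$ and $z_a$ is within $4/D$ of $j+\theta_0$. Write the elements of $\Z_N$ in binary. Some set of at most $2s$ digit positions separates the elements of $\bigcup_aA_a(z)$, as one sees by adding a position whenever it splits a class. Let $T(z)$ be the first such set in a fixed order. Let $\phi_{z,a}\in\F_2^{\cP}$ be the indicator of those $j\in\Z_N$ that agree on $T(z)$ with an element of $A_a(z)$. On $\bigcup_{a'}A_{a'}(z)$ it equals the indicator of $A_a(z)$. Only a small number of different vectors $\phi_{z,a}$ occur.

We must also assign the bursts to the rows of a matrix. Their numbering changes when a burst passes through $0$, and we use a spare row to make this change gradual. A \emph{seating} is a pair $(\pi,h)$, where $h\in\{0,\dots,s\}$ and $\pi:\{0,\dots,s\}\to\{1,\dots,s\}$ is bijective off $h$. The seating $\Sigma_0$ has $h=0$, $\pi(0)=s$, and $\pi(i)=i$ for $i\ge1$. For $i=s,s-1,\dots,0$ in turn, make two moves: set $h=i$, and then decrease $\pi(i)$ by one modulo $s$. This gives seatings $\Sigma_0,\dots,\Sigma_{2s+2}$. Consecutive seatings differ only in $h$, or only in one value of $\pi$. The last one is $\Sigma_0$ with all values of $\pi$ decreased by one modulo $s$.

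A center $z$ uses the seating $(\pi,h)$ whose index is
\[
\max\{0,\lfloor(2s+3)(z_s-N+1)\rfloor\}.
\]
We define $s+2$ matrices with rows $0,\dots,s$ and columns $\cP$. For $0\le i\le s$, the matrix $H^i(z)$ has $\phi_{z,\pi(i)}$ in row $i$ and zeros elsewhere. The matrix $H^\star(z)$ has a single $1$, in row $h$ and column $\star$.

\begin{lemma}[Mixing nearby centers]\label{lem:mix}
Let $z^0,\dots,z^s,z^\star$ be centers that are $(3/D)$-close to $x$, and let $H=\sum_iH^i(z^i)$, where $i$ ranges over $0,\dots,s,\star$. Then $H_{J_x(\theta)}$ is invertible for every $\theta\in I$.
\end{lemma}

\begin{proof}
Through the seating of $z^i$, row $i$ is assigned a point of $x$. Let $h$ be given by the seating of $z^\star$. We claim that the rows other than $h$ are assigned distinct points. Note that $6/D<1/(2s+3)$.

Suppose that no point of $x$ is within $3/D$ of $0$. Then all the centers number the points of $x$ in the same way, and they use at most two consecutive seatings. Any mixture of two consecutive seatings is one of the two, so the claim holds. Otherwise, every one of the centers has a point within $6/D$ of $0$. If this is its last point, the center uses $\Sigma_{2s+2}$. If it is its first point, then its last point is at most $N-1+6/D$, and it uses $\Sigma_0$. The numberings in these two cases differ by one, so the assignments of rows to points of $x$ coincide. This proves the claim.

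Expand the determinant along column $\star$, which removes row $h$. Put $j_a=\lceil x_a-\theta\rceil$. On the columns $j_1,\dots,j_s$, the row assigned to $x_a$ is the indicator of a set $A'_a$ that contains $j_a$. Either $A'_a$ is a singleton, or $A'_a=\{j,j+1\}$ and $x_a$ is within $7/D$ of $j+\theta_0$. Draw an arc $a\to a'$ if $a'\ne a$ and $j_{a'}\in A'_a$. Arcs join adjacent residues, and $s<N$, so a directed cycle must have length two. Such a cycle forces $A'_a=A'_{a'}$, which puts $x_a$ and $x_{a'}$ within $14/D<1$ of each other. Hence there is no cycle, and the matrix is unitriangular in a suitable order.
\end{proof}

\subsection{Selecting the checks}

The \emph{color} of a center $z$ consists of the fractional parts $(\zeta_1,\dots,\zeta_s)$ of its points, together with a bit that records whether $z_1<1/2$. The number of colors is bounded.

At most one center of each color is $(3/D)$-close to a given $x$. To see this, take two such centers. If they number the points of $x$ in the same way, their fractional parts force them to be equal. If not, one of them has $z_1\le6/D$. The other has $z_s\ge N-6/D$, and thus $z_1\ge1-6/D$. Their colors would then differ.

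Let $M$ be a small number such that, for every $i\in\{0,\dots,s,\star\}$, the possible matrices $H^i(z)$ can be listed as $H^i_1,\dots,H^i_M$, with repetitions if needed. Put $H^i_0=0$. For each $i$ and each color we introduce two \emph{registers}. A register $r$ has a radius $R_r$, and a target $\tau_r(z)$ for every center $z$ of its color:
\begin{itemize}
\item the \emph{load register} has $R_r=2/D$, and $\tau_r(z)$ is the least $f\ge1$ with $H^i(z)=H^i_f$;
\item the \emph{select register} has $R_r=1/D$ and $\tau_r(z)=1$.
\end{itemize}
Number the registers $1,\dots,d$. Note that $d$ is bounded. Let $\val_r(x,R)=\tau_r(z)$ if a center $z$ of the color of $r$ is $R$-close to $x$, and let $\val_r(x,R)=0$ if there is no such center. This is nondecreasing in $R$.

A \emph{state} is a vector $v\in\{0,\dots,M\}^d$. It is \emph{valid for $x$} if
\begin{equation}\label{eq:valid}
\val_r(x,R_r)\le v_r\le\val_r(x,R_r+1/D)\qquad\text{for all }r .
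\end{equation}

\begin{lemma}[The selector]\label{lem:selector}
There is a network $\Psi$ from $\F_2^{\cP}$ to $\F_2^{s+1}$, with one gate for each register $r$ and each level $f\in\{1,\dots,M\}$, that has the following property. Say that $\Psi$ is in state $v$ if gate $(r,f)$ has gain $1$ exactly when $f\le v_r$. In every state that is valid for $x$, it computes a matrix $H$ such that $H_{J_x(\theta)}$ is invertible for all $\theta\in I$.
\end{lemma}

\begin{proof}
Fix a row $i$. The gates of a load register $r$ compute $\sum_f\lambda_{r,f}(H^i_f+H^i_{f-1})=H^i_{v_r}$. Start with $X=0$ and go through the colors, each time replacing $X$ by $X+\lambda(X+H^i_{v_r})$. Here $r$ is the load register of the color, and $\lambda$ is the gain at level $1$ of its select register. The other gates of the select register are idle. All these matrices live in row $i$, so each replacement acts on a scalar signal and uses one gate. For $i=\star$ use the transposed construction. Let $\Psi$ be the sum of the $s+2$ networks.

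Suppose $v$ is valid. For each $i$, some select register equals $1$, because some center is $(1/D)$-close to $x$. Whenever a select register equals $1$, a center $z$ of its color is $(2/D)$-close to $x$. Then \eqref{eq:valid} forces the matching load register to equal its target at $z$. So the final value of $X$ is $H^i(z^i)$ for some center $z^i$ that is $(2/D)$-close to $x$. Lemma~\ref{lem:mix} completes the proof.
\end{proof}

\section{Connecting Gates and Reed--Solomon Codes}\label{sec:unit}

Let $m=\lceil\log_2(N+1)\rceil$ and $K=\F_{2^m}$. Fix a basis of $K$ over $\F_2$, and call the coordinates of an element its \emph{bits}. Choose distinct $\alpha_j\in K$ for $j\in\cP$, and let $V=(\alpha_j^i)_{0\le i\le s,\,j\in\cP}$. Every $V_J$ is invertible.

\subsection{Locating the bursts}

\begin{definition}[Probes]
A \emph{probe} is a pair $(\sigma,\ell)$, where $\sigma\in K^{s+1}$ and $\ell:K^{\cP}\to\F_2$ is $\F_2$-linear. Its \emph{value} on an $s$-element set $J\subseteq\Z_N$ is $\ell(V_J^{-1}\sigma)$.
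\end{definition}

\begin{lemma}[Registers can be set by probes]\label{lem:test}
Let $r$ be a register whose color has fractional parts $\zeta_1,\dots,\zeta_s$. Let $f\ge1$ and $0<R\le3/D$. The truth value of $\val_r(x,R)\ge f$ is given by a small Boolean formula in the values of probes on the sets $J_x(\theta)$ with $\theta\equiv\zeta_a\pm R\pmod 1$, $1\le a\le s$. The size bound does not depend on $f$ or $R$.
\end{lemma}

\begin{proof}
We start with stronger leaves and weaken them twice.

\emph{Step 1.} Suppose that each of the $2s$ sets is listed in an arbitrary order, and that a leaf may be any Boolean function of one listed element. Consider two integers with $O(\log N)$ digits, each a function of one listed element. Their digits are leaves, so they can be compared by a small formula.

If $z$ is $R$-close to $x$, then each $\lfloor z_a\rfloor$ differs by at most $2$, modulo $N$, from an element of the first list. Since the fractional parts are prescribed, there are boundedly many candidates for $z$. In each candidate, every $z_a$ is a function of one listed element. We take the OR, over the candidates, of the conjunction of three conditions.

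The first condition is that $z$ is a center of the right color, listed in increasing order. This takes boundedly many comparisons.

The second is that $\tau_r(z)\ge f$. The target is determined by the seating, by $T(z)$, and by the digits in $T(z)$ of the elements of the sets $A_a(z)$. These data have a small number of possible values. Each value is recognized by a small formula. In particular, $T(z)=T$ means that $T$ separates $\bigcup_aA_a(z)$ and no earlier set does.

The third is that $z$ is $R$-close to $x$. Fix $a$. Let $n_i$ count the points of $x$ in $(z_a-R-i,z_a+R-i]$, and let $\chi(y)$ count those in $(y-1,y]$. Then
\[
n_i-n_{i+1}=\chi(z_a+R-i)-\chi(z_a-R-i).
\]
The arcs for $i=0,\dots,s$ are disjoint, so $\min(n_0,\dots,n_s)=0$. Hence $n_0$ is determined by $2s$ values of $\chi$. Each of these records whether $\lfloor y\rfloor$ belongs to one of the listed sets, which takes $s$ comparisons.

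\emph{Step 2.} We now allow only leaves of the form $\sum_{j\in J}g(j)$, where $J$ is one of the $2s$ sets and $g:\Z_N\to\F_2$ is arbitrary. For each $J$, guess at most $s$ digit positions and $s$ distinct patterns on them. Verify that each pattern is taken by an odd number of elements of $J$, and thus by exactly one. Some guess passes this test. A guess that passes orders $J$, and any Boolean function of the element with a given pattern is a leaf of the permitted form. Take the OR over the small number of joint guesses.

\emph{Step 3.} It remains to express $\sum_{j\in J}g(j)$ through probes. For any $g:\cP\to K$, the row vector $g^{\top}V_J^{-1}$ lists the coefficients $g_0,\dots,g_s$ of the polynomial of degree at most $s$ that maps $\alpha_j$ to $g(j)$ for $j\in J\cup\{\star\}$. The bits of these coefficients are values of probes. The choice $g(j)=\alpha_j^{s+1}$ gives the elementary symmetric functions of these $s+1$ points. Their power sums $p_0,\dots,p_s$ are integer polynomials in the elementary symmetric functions. If $g(\star)=0$, then $\sum_{j\in J}g(j)=\sum_ig_ip_i$. This is a polynomial of bounded degree in a small number of probe values, and so it has a small formula.
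\end{proof}

\subsection{A network that is always invertible}

\begin{lemma}[Safe multiplication]\label{lem:safe}
There is a small network $\Gamma$ from $K^{s+1}$ to $K^{s+1}$, each gate of which is labeled by one bit of one entry of a variable matrix $X\in K^{(s+1)\times(s+1)}$, such that:
\begin{enumerate}
\item for all gains, $\Gamma$ computes an invertible $\F_2$-linear map;
\item if $X$ is invertible and the gains equal their labels, then $\Gamma$ computes $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a function $g(X)\in K$ \emph{cheap} if a small labeled network computes multiplication by $g(X)$ when its gains equal their labels. Constants and entries of $X$ are cheap, and so are the sum and the product of two cheap functions. Conjugating by powers of the Frobenius map shows that $g^{2^i}$ needs no more gates than $g$. Hence $g^-=\prod_{i=1}^{m-1}g^{2^i}$ is cheap. It equals $1/g$ if $g\ne0$, and $0$ otherwise. We apply these operations a bounded number of times.

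Run Gauss--Jordan elimination on an invertible $X$ as follows. In column $a$, for each $a'>a$ in turn, add $1+gg^-$ times row $a'$ to row $a$, where $g$ is the current pivot. This makes the pivot nonzero. Then clear the rest of the column. In this way $X$ is written as a bounded product of elementary shears, in fixed positions and with cheap coefficients, times a diagonal matrix with cheap nonzero entries.

For $g\ne0$, in characteristic two,
\[
\begin{pmatrix}g&0\\0&g^{-1}\end{pmatrix}=
\begin{pmatrix}1&g\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\g^{-1}&1\end{pmatrix}
\begin{pmatrix}1&g\\0&1\end{pmatrix}
\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Moreover, if $\varphi$ squares the first coordinate of $K^2$ and fixes the second, then
\[
\diag(g,1)=\varphi\,\diag(g,g^{-1})\,\varphi^{-1}\diag(g^{-1},g).
\]
So $X$ is a bounded product of fixed invertible $\F_2$-linear maps and shears with cheap coefficients. Let $\Gamma$ be the series composition of the corresponding networks. With arbitrary gains, each shear still adds a linear function of one coordinate to a different coordinate, and so it remains invertible.
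\end{proof}

\subsection{Units}

Put $B=6(s+d)+3$, an odd number. A \emph{unit} is a system made of $B$ \emph{segments}, with indices taken modulo $B$. Its offsets lie in $I$ and increase from segment $1$ to segment $B$. Segment $i$ has the following parts.
\begin{itemize}
\item A \emph{bundle} of $m$ tracks, viewed as a vector $c_i\in K^{\cP}$.
\item A network $\bar\Psi_i$ from $K^{\cP}$ to $K^{s+1}$, which applies a separate copy of $\Psi$ to each of the $m$ binary components. Its input is $c_i+c_{i-1}$.
\item A copy $\Gamma_i$ of $\Gamma$, whose input is the output of $\bar\Psi_i$.
\item For each gate $g$ of $\Gamma_i$, a \emph{helper} track $w$ with its own copy of $\Psi$. Suppose $g$ is labeled by a bit of the entry $(a,a')$. The checks of the helper are $\Psi w=u_g\mathbf e_{a'}$, where $\mathbf e_{a'}$ is a standard basis vector. We wire $g$ by setting $y_g$ equal to the same bit of $(Vw)_a$.
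\end{itemize}
Let $\delta_i$ denote the output of $\Gamma_i$ plus $V(c_i+c_{i-1})$, that is,
\[
\delta_i=(\Gamma_i\bar\Psi_i+V)(c_i+c_{i-1}).
\]
The checks of bundle $i$ are
\begin{equation}\label{eq:unit}
Vc_i+\delta_i+\delta_{i-1}=\rho .
\end{equation}
The vector $\rho\in K^{s+1}$ is the \emph{port} of the unit. It is zero until Section~\ref{sec:close}.

The unit also has one spare copy of $\Psi$. Either its input is zero, or its input is an optional extra track $w$ with checks $\Psi w=0$. We number the copies of $\Psi$ segment by segment, with the spare copy last. The open gates of the unit are those in the copies of $\Psi$. The numbers of tracks and of gates are small.

Two properties follow from the form of the equations. They do not involve the gate equations.
\begin{itemize}
\item[(P1)] The sum of \eqref{eq:unit} over $i$ is $V\sum_ic_i=\rho$.
\item[(P2)] Adding the same vector $c$ to all the bundles adds $Vc$ to the left side of \eqref{eq:unit}, and affects no other equation of the unit.
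\end{itemize}

\begin{lemma}[Units are rigid]\label{lem:unit}
Suppose that every copy of $\Psi$ in a unit is in a state that is valid for $x$, and that the state changes at most $d$ times along the numbering of the copies. Then the unit, with zero port, is rigid at $x$.
\end{lemma}

\begin{proof}
Take a solution confined to $x$. Consider a helper with offset $\theta$ whose selector computes $H$, and put $J=J_x(\theta)$. By Lemma~\ref{lem:selector}, $w=u_gH_J^{-1}\mathbf e_{a'}$. Thus $y_g=\lambda_gu_g$, where $\lambda_g$ is the label of $g$ evaluated at $X=V_JH_J^{-1}$. In particular, every $\Gamma_i$ acts as an invertible linear map.

Split the segments into $B/3>s+d$ consecutive triples. The set $J_x(\theta)$ changes within at most $s$ triples, and the state changes within at most $d$. So in some triple $i-2,i-1,i$, all tracks have the same set $J$ and all selectors compute the same matrix $H$. There $\Gamma_{i-1}$ and $\Gamma_i$ compute $V_JH_J^{-1}$, and the three bundles are supported on $J\cup\{\star\}$. Hence $\delta_{i-1}=\delta_i=0$. By \eqref{eq:unit}, $Vc_i=0$, and so $c_i=0$.

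Whenever $c_i=0$ and $\delta_i=0$, the checks of the next bundle read $\Gamma_{i+1}\bar\Psi_{i+1}c_{i+1}=0$. Since $\Gamma_{i+1}$ is invertible, Lemma~\ref{lem:selector}, applied to each of the $m$ tracks, gives $c_{i+1}=0$. Then also $\delta_{i+1}=0$. Going around the cycle, we find that all bundles vanish. Therefore so do the variables of $\bar\Psi_i$ and $\Gamma_i$, and then the helpers and their selectors. The extra track, if present, vanishes by Lemma~\ref{lem:selector}, and the spare selector then has zero input.
\end{proof}

\section{Sharing Gates among Units}\label{sec:share}

By (P1), a unit can imitate one gate. However, it has many open gates of its own. In this section we reverse this imbalance. The idea is that adding the all-ones matrix, which has rank one, turns the strictly lower triangular all-ones matrix into an upper triangular matrix with ones on the diagonal. A single gate can therefore switch a whole diagonal and keep the matrix triangular.

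\subsection{A grid of units}

In a unit, order the gates of register $r$ first by level and then by copy of $\Psi$. Call them $(r,1),\dots,(r,Q)$, where $Q$ is small. For an integer $L\ge2$, to be chosen below, take one unit for each point
\[
\omega=(\xi_1,\eta_1,\dots,\xi_d,\eta_d)\in\{0,\dots,L-1\}^{2d}.
\]
An \emph{$(r,e)$-line}, for $1\le e\le Q$, is a maximal set of points that agree in $\eta_r-e\xi_r$ and in all coordinates other than $\xi_r,\eta_r$. Its \emph{level} is the level of gate $(r,e)$. Its \emph{key} is $\sum_{r'\ne r}L^{r'}\xi_{r'}$. Each register has at most
\[
\Lambda=Q(Q+1)L^{2d-1}
\]
lines. We order them by $e$ and then by key, breaking ties arbitrarily.

Let $\cL$ be an $(r,e)$-line, and let $u^\omega,y^\omega$ be the variables of gate $(r,e)$ in unit $\omega$. We attach to $\cL$ a scalar network, specified below, with input $\sum_{\omega\in\cL}u^\omega$ and output $Y_\cL$. We wire the gates of the line by
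\[
y^\omega=Y_\cL+\sum_{\omega'\in\cL:\ \xi_r(\omega')<\xi_r(\omega)}u^{\omega'}\qquad(\omega\in\cL).
\]
If the attached network computes the scalar $\lambda_\cL$, this becomes
\begin{equation}\label{eq:line}
y^\omega=\lambda_\cL u^\omega+\sum_{\omega'}u^{\omega'} .
\end{equation}
The sum is over the points of $\cL$ with smaller $\xi_r$ if $\lambda_\cL=0$, and over those with larger $\xi_r$ if $\lambda_\cL=1$. Draw an arc $\omega\to\omega'$ for each term of this sum.

\begin{lemma}[No feedback between units]\label{lem:acyclic}
If, for every register, the scalars $\lambda_\cL\in\{0,1\}$ are nonincreasing along the order of its lines, then these arcs contain no directed cycle.
\end{lemma}

\begin{proof}
Choose $e_r$ so that the $(r,e)$-lines have scalar $1$ for $e<e_r$ and scalar $0$ for $e>e_r$. An arc in an $(r,e)$-line changes $\eta_r-e_r\xi_r$ by $(e-e_r)\Delta\xi_r$, which is negative if $e\ne e_r$. Arcs of other registers do not change this quantity. Hence a directed cycle uses only lines of the types $(r,e_r)$, and every $\eta_r-e_r\xi_r$ is constant on it.

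Two $(r,e_r)$-lines that meet the cycle and have the same key agree in $\xi_{r'}$ for all $r'\ne r$. They therefore agree in $\eta_{r'}$ and in $\eta_r-e_r\xi_r$, and so they coincide. Thus there is a real number $\kappa_r$ such that, among the $(r,e_r)$-lines that meet the cycle, those with scalar $1$ have key less than $\kappa_r$ and those with scalar $0$ have key greater than $\kappa_r$. Put
\[
\Phi(\omega)=\sum_{r<r'}L^{r+r'}\xi_r\xi_{r'}-\sum_r\kappa_rL^r\xi_r .
\]
Along each arc of the cycle, $\Phi$ changes by $L^r(\mathrm{key}-\kappa_r)\Delta\xi_r<0$. This is impossible.
\end{proof}

\subsection{Modules}

We now specify the attached networks. Put $\nu=2s^2+1$ and $W=D\nu^2\Lambda$. Partition $[0,1)$ into the \emph{windows} $[i/W,(i+1)/W)$. A configuration $x$ \emph{hits} a window if the window contains the fractional part of a point of $x$. At most $s$ windows are hit, and $J_x$ is constant on each of the others.

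For a register $r$, consider the radii
\[
R_r+(i+\tfrac12)/W,\qquad 0\le i<\nu^2\Lambda .
\]
They lie between $R_r$ and $R_r+1/D$. Hand them out in decreasing order, $\nu^2$ to each line, following the order of the lines. For a line of level $f$ and each of its radii $R$, take the formula of Lemma~\ref{lem:test} for the \emph{test} $\val_r(x,R)\ge f$. Combine the $\nu^2$ formulas of the line into an OR of $\nu$ ANDs, each of $\nu$ formulas. The network of this combined formula is the one attached to the line.

We call the resulting system a \emph{module}. Its open gates are the leaves of the formulas. Each carries a probe and an offset $\zeta_a\pm R$ modulo $1$. This offset is the midpoint of a window, and we say that the gate is \emph{aimed} at that window. Gains for the open gates are \emph{admissible for $x$} if every gate aimed at a window that is not hit has the value of its probe on the set $J_x$ of that window. The other gains are arbitrary.

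For each register, at most $2s$ radii lead to any one window. So the number of gates aimed at a window is at most a small number $g_0$, which does not depend on $L$. We choose
\[
L=2D\nu^2Q(Q+1)g_0 .
\]
Then $W$ and the number $U=L^{2d}$ of units in a module are small, and
\begin{equation}\label{eq:count}
U=2Wg_0 .
\end{equation}
In particular, a module has at least twice as many units as open gates.

\begin{proposition}[Modules are rigid]\label{prop:module}
For every configuration $x$ and all gains admissible for $x$, a module with zero ports is rigid at $x$.
\end{proposition}

\begin{proof}
Fix a register $r$. Along the list of its tests the radius decreases and the level does not decrease. So the true outcomes of the tests are nonincreasing, and at most one line has tests with different true outcomes. At most $2s^2<\nu$ tests contain a gate aimed at a hit window, and the remaining tests are evaluated correctly. If all the tests of a line are true, one of its ANDs is unaffected and $\lambda_\cL=1$. If all are false, each of its ANDs contains a correctly evaluated test and $\lambda_\cL=0$.

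It follows that the scalars $\lambda_\cL$ are nonincreasing. They equal $1$ at levels up to $\val_r(x,R_r)$, and $0$ at levels above $\val_r(x,R_r+1/D)$.

Now fix a unit, and give its gate $(r,e)$ the scalar of the $(r,e)$-line through the unit as a gain. These gains are nonincreasing in $e$. Hence every copy of $\Psi$ is in a state that satisfies \eqref{eq:valid}, and each of the $d$ coordinates of the state changes at most once along the copies. So Lemma~\ref{lem:unit} applies to these gains.

Take a solution confined to $x$. By Lemma~\ref{lem:acyclic}, we can order the units so that every arc points to an earlier unit. If the earlier units vanish, then \eqref{eq:line} reduces to the ordinary gate equations of the next unit, which therefore vanishes too. By induction all units vanish, and then so do the attached networks.
\end{proof}

\section{Removing the Gates}\label{sec:close}

Put $P=2(2U)^{2s}$. Place $P$ modules in each window, so that their offsets occupy disjoint subintervals of it. Each module is built for an interval $I$ that contains its window. We assign every open gate to a unit, which will imitate it. The module that contains the gate is its \emph{owner}, and the module that contains the unit is its \emph{host}. Regard each gate as an edge between its owner and its host.

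\begin{lemma}[Choosing the hosts]\label{lem:hosts}
The open gates can be assigned to distinct units so that the host of each gate lies in the window at which the gate is aimed, and the resulting multigraph has no cycle of length at most $2s$. Loops and pairs of parallel edges count as cycles.
\end{lemma}

\begin{proof}
Assign the gates one at a time. By \eqref{eq:count}, at most $PWg_0=PU/2$ gates are aimed at any window. So at least $P/2=(2U)^{2s}$ modules in that window always have a free unit. Degrees never exceed $U+Wg_0\le2U$. Hence fewer than $(2U)^{2s}$ modules are within distance $2s-1$ of the owner of the current gate. Choose a module in the window that has a free unit and is not among them.
\end{proof}

Suppose gate $g$, with probe $(\sigma,\ell)$, is assigned to a unit with bundles $c_1,\dots,c_B$. We set the port of that unit, and wire the gate, by
\begin{equation}\label{eq:host}
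\rho=u_g\sigma,\qquad y_g=\ell\Bigl(\sum_ic_i\Bigr).
\end{equation}
Unused ports stay zero. The resulting system has no open gates.

\begin{proposition}[The closed system is rigid]\label{prop:closed}
This system is rigid at every configuration.
\end{proposition}

\begin{proof}
Take a solution confined to $x$. In this proof, ``gate'' means a gate wired by \eqref{eq:host}. Call a module \emph{cut} if $J_x$ is not constant on its offsets. At most $s$ modules are cut, and each of them lies in a hit window.

Suppose the host of $g$ is not cut, and let $J$ be the common set of its tracks. By (P1), the assigned unit has $\sum_ic_i=u_gV_J^{-1}\sigma$. Therefore
\begin{equation}\label{eq:exact}
y_g=\ell(V_J^{-1}\sigma)\,u_g .
\end{equation}
This is a gate equation with an admissible gain. Now add $u_gV_J^{-1}\sigma$ to every bundle of the assigned unit. The tracks remain confined to $x$. By (P2), the new values satisfy \eqref{eq:unit} with zero port, and the other internal equations of the module are unaffected. Do this for every gate whose host is not cut, and call the result the \emph{adjusted values}. No input or output of a gate has changed, and nothing has changed in a cut module.

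Call a gate \emph{active} if its host is cut and $(u_g,y_g)\ne(0,0)$. Direct an active gate toward its host if $u_g=1$, and toward its owner if $u_g=0$.

We claim that if no active gate is directed into a module, then its adjusted values vanish and no active gate touches it. First, its adjusted values satisfy its equations with zero ports. If it is not cut, this is the effect of the adjustment. If it is cut, this holds because every gate that it hosts has $u_g=0$. Second, every gate that it owns satisfies $y_g=\lambda_gu_g$ for an admissible gain. If the host of $g$ is not cut, this is \eqref{eq:exact}. If the host is cut, then either gain is admissible, and one of the two fits because $(u_g,y_g)\ne(0,1)$. By Proposition~\ref{prop:module}, the adjusted values of the module vanish. So the gates that it owns are inactive. If it is cut, its bundles are zero, and the gates that it hosts have $y_g=0$ by \eqref{eq:host}. If it is not cut, those gates are inactive by definition. This proves the claim.

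Thus every module that touches an active gate has an active gate directed into it. If there is any active gate, following such gates backward produces a cycle. Every edge of this cycle has an end among the at most $s$ cut modules, so its length is at most $2s$. This contradicts Lemma~\ref{lem:hosts}.

Hence no gate is active, and the claim shows that all adjusted values vanish. In particular every $u_g$ is zero. So the adjustment changed nothing, and the solution is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:era}]
The closed system has $PWU$ units, each with a small number of tracks. So, with no extra tracks, its number $b_0$ of tracks is small. Propositions~\ref{prop:code} and~\ref{prop:closed} give an $(N,b_0,s)$-code. Using the extra track in exactly one unit gives an $(N,b_0+1,s)$-code. Every integer $b\ge b_0^2$ is a sum of copies of $b_0$ and $b_0+1$, so Lemma~\ref{lem:basic} gives an $(N,b,s)$-code. Since $b_0^2$ is small, it is at most $(\log_2N)^C$ for some $C=C(s)$.
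\end{proof}

Three questions remain open. The first is whether, for fixed $t$, a burst length of order $\log(n/b)$ already suffices, as Proposition~\ref{prop:lower} would allow. The second is the minimum alphabet size below the polylogarithmic threshold, in particular for constant $b$. The third is whether the divisibility condition for wrap-around bursts in Theorem~\ref{thm:err} can be removed.

\end{document}
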